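\documentclass[conference,a4paper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}

\newtheorem{theorem}{\bfseries Theorem}
\newtheorem{lemma}{\bfseries Lemma}
\newtheorem{definition}{\bfseries Definition}
\newtheorem{corollary}{\bfseries Corollary}
\newtheorem{remark}{\bfseries Remark}
\newtheorem{example}{\bfseries Example}
\newtheorem*{assumptions*}{\bfseries Assumptions}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bxh}{\widehat{\mathbf{x}}}
\newcommand{\xh}{\widehat{x}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cXh}{\widehat{\mathcal{X}}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cIh}{\widehat{\mathcal{I}}}
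\newcommand{\cRh}{\widehat{\mathcal{R}}}

\begin{document}

\title{A Variance Proof of the $f$-Separable Indirect Rate
Distortion Theorem for Finite Memoryless Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit remote source coding under an $f$-separable distortion
measure, for i.i.d.\ sources on finite alphabets and a continuous,
strictly increasing $f$. Stavrou, Shkel and Kountouris derived the
single-letter indirect rate distortion function (iRDF) of this
problem from a strong converse and several earlier coding theorems.
We give a short proof of their full theorem that uses none of these
results except Shannon's classical theorem. An elementary variance
bound shows that, for a fixed codebook, the distortion of
nearest-neighbor encoding is nearly constant, and that no encoder
does noticeably better. All the operational equalities in the theorem
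follow at once, with no information measures. Shannon's theorem then
supplies the formula. The proof covers every distortion level and
gives the strong converse as a consequence.
\end{abstract}

\section{Introduction}\label{sec:intro}

In Shannon's theory of lossy compression \cite{shannon}, the penalty
for reproducing a block is the arithmetic mean of the penalties of
its letters. For a memoryless source, the least rate that meets an
average distortion constraint, the rate distortion function (RDF), is
then a minimum of mutual information. Dobrushin and Tsybakov
\cite{dobrushin} allowed the encoder to see the source only through
noise. By linearity of expectation, this \emph{indirect} problem is a
direct problem for the observation with an amended distortion
measure; see also \cite{berger,witsenhausen}.

Shkel and Verd\'u \cite{shkel} replaced the arithmetic mean by the
quasi-arithmetic mean generated by a function $f$. Stavrou, Shkel and
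Kountouris \cite[Theorem~1]{ssk} combined the two extensions and
showed that the resulting problem again reduces to a classical one.
Here linearity is not enough. The block distortion is $f^{-1}$ of an
average, and expectation does not commute with $f^{-1}$. A code might
therefore gain by letting its distortion fluctuate from block to
block. In \cite{ssk}, this possibility is excluded by citing the
strong converse for noisy source coding \cite{kostina}.

We exclude it directly, by keeping the codebook and changing the
encoder. The amended distortion from the observation to its nearest
codeword bounds that of every encoder from below. It also has
variance $O(1/n)$, because each of the $n$ observed letters moves it
by $O(1/n)$. For i.i.d.\ sources on finite alphabets, this gives:
(i) a single number attached to each codebook that governs both its
average and its excess distortion (Lemma~\ref{lem:codebook});
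(ii) all of \cite[Theorem~1]{ssk}, together with
\cite[Corollary~1]{ssk}, by one argument (Theorem~\ref{thm:main});
(iii) a finite-blocklength form of the reduction, and the strong
converse (Corollary~\ref{cor:consequences}).
Theorem~\ref{thm:main} and the strong converse are known statements,
and our contribution is the proof. We use two textbook facts, the
variance bound and Shannon's theorem, and include proofs of both.

\section{Problem Formulation}\label{sec:problem}

We follow the model and notation of \cite{ssk}. Random variables are
in boldface, logarithms are natural, and $\inf\emptyset=\infty$. The
source is $\bx^n\in\cX^n$ and the observation is $\bz^n\in\cZ^n$. An
\emph{$(n,M)$-code} is a pair of maps
\[
f^E\colon\cZ^n\to\{1,\dots,M\},\quad
g^D\colon\{1,\dots,M\}\to\cXh^n.
\]
Its output is $\bxh^n=g^D(f^E(\bz^n))$, and its \emph{codebook} is
the range of $g^D$. Given $d\colon\cX\times\cXh\to[0,\infty)$ and a
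continuous, strictly increasing $f\colon[0,\infty)\to\mathbb{R}$, the
\emph{$f$-separable distortion} is
\begin{equation}\label{eq:fsep}
d_f^n(x^n,\xh^n)
=f^{-1}\Bigl(\frac1n\sum_{i=1}^n f\bigl(d(x_i,\xh_i)\bigr)\Bigr).
\end{equation}

\begin{definition}[Achievability]\label{def:ach}
A sequence of $(n,M_n)$-codes has rate at most $R$ if
$\limsup_n\frac1n\log M_n\le R$. Let $R,D\ge0$.\\
{\bf (1)} The pair $(R,D)$ is achievable if some sequence of codes of
rate at most $R$ satisfies
$\limsup_n\E[d_f^n(\bx^n,\bxh^n)]\le D$.\\
{\bf (2)} It is excess distortion achievable if, for every
$\gamma>0$, some sequence of codes of rate at most $R$ satisfies
$\Prob[d_f^n(\bx^n,\bxh^n)>D+\gamma]\to0$.\footnote{This is the
probability constrained in \cite[Definition~1]{ssk}. We read its
description as a block error probability in
\cite[Definition~2]{ssk} as a misprint.}
\end{definition}

\begin{definition}[Indirect and direct RDFs]\label{def:rdf}
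The iRDFs $\cI_{f,d}(D)$ and $\cIh_{f,d}(D)$ are the infima of the
rates $R$ in {\bf (1)} and {\bf (2)}, respectively. When the source
is the observation itself, they are written $\cR_{f,d}(D)$ and
$\cRh_{f,d}(D)$. Here and in \eqref{eq:fsep}, the subscript $f$ is
dropped when $f$ is the identity.
\end{definition}

Discard the letters $z$ of probability zero, and define the amended
distortion measures
\begin{align}
\bar d(x,\xh)&=f(d(x,\xh)),\label{eq:dbar}\\
\tilde d(z,\xh)&=\textstyle\sum_x p(x|z)f(d(x,\xh)),
\label{eq:dtilde}\\
\hat d(z,\xh)&=f^{-1}(\tilde d(z,\xh)).\label{eq:dhat}
\end{align}

\begin{remark}[Normalization]\label{rem:norm}
Adding a constant to $f$ leaves $d_f^n$, $\hat d$ and $\hat d_f^n$
unchanged, and shifts $\bar d$, $\tilde d$ and $f(D)$ by that
constant. It therefore changes none of the constraints below, and we
take $f(0)=0$ throughout.
\end{remark}

\section{Prior Work}\label{sec:prior}

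\subsection{Classical RDF}

Let $\bz^n$ be i.i.d., let $\cZ$ and $\cXh$ be finite, and let
$\tilde d\colon\cZ\times\cXh\to[0,\infty)$. Shannon's theorem
\cite{shannon}, \cite[Theorem~10.2.1]{cover} states that, for every
$\tau\ge0$,
\begin{equation}\label{eq:shannon}
\cR_{\tilde d}(\tau)
=\inf_{q(\xh|z)\colon\E[\tilde d(\bz,\bxh)]\le\tau}I(\bz;\bxh).
\end{equation}
This concerns only direct coding under an average, separable
constraint. The standard proof is recalled in the Appendix.

\subsection{$f$-Separable iRDF}

Besides \eqref{eq:shannon}, the proof in \cite{ssk} uses two lemmas
on excess distortion, the equality of the average and excess iRDFs
for separable distortion, the $f$-separable coding theorem of
\cite{shkel}, and the strong converse of \cite{kostina}. The analysis
in \cite{kostina} rests on a nonasymptotic converse bound and on the
tilted information of an optimal test channel. The strong converse
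also follows from the exponent that Wu and Joudeh \cite{wu} computed
by the method of types. For related problems, Tyagi and Watanabe
\cite{tyagi} obtain strong converses by a change of measure.

Each of these routes compares the probability of low distortion with
a single-letter information quantity. We compare it with the
\emph{mean} distortion of the same codebook. As a result, we need no
types, tilted information or change of source distribution, and no
continuity of the RDF.

\subsection{Concentration}

Deriving strong converses from concentration of the distance to a set
is the idea of the blowing-up lemma \cite{agk,marton}; see
\cite[Section~3.6]{raginsky}. Closest to our argument, Martinian and
Wainwright \cite{martinian,wainwright} used martingale concentration
of the distortion to the best codeword to prove achievability for
sparse binary codes. The separation of the observation noise from the
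amended distortion also appears in the dispersion formula of
\cite[Proposition~1]{kostina}.

We need only the following weak form of the Efron--Stein inequality
\cite{efron}, \cite[Section~3.1]{blm}.

\begin{lemma}[Variance bound]\label{lem:var}
Let $\by_1,\dots,\by_n$ be independent. Let $h$ be a bounded
measurable function that changes by at most $a$ when any one of its
$n$ arguments is changed. Then $\operatorname{Var}h(\by^n)\le na^2$.
\end{lemma}
\begin{IEEEproof}
Put $h_i(y^i)=\E[h(y^i,\by_{i+1},\dots,\by_n)]$. Changing $y_i$ moves
$h_i$ by at most $a$, and $h_{i-1}$ is the average of $h_i$ over that
argument. Hence the increments $h_i(\by^i)-h_{i-1}(\by^{i-1})$ are at
most $a$ in absolute value. By independence, the $i$th has mean zero
given $\by^{i-1}$, so they are uncorrelated. Their sum is
$h(\by^n)-\E[h(\by^n)]$.
\end{IEEEproof}

\section{Single-Letter Characterization via Nearest-Neighbor
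Encoding}\label{sec:main}

We work under the hypotheses of \cite[Theorem~1]{ssk}.

\begin{assumptions*}
{\bf (A1)} The pairs $(\bx_i,\bz_i)$ are i.i.d.\ with law $p(x,z)$.
{\bf (A2)} $d_{\max}=\sup_{x,\xh}d(x,\xh)<\infty$.
{\bf (A3)} $\cX$, $\cZ$ and $\cXh$ are finite.
\end{assumptions*}

Thus $\bar d$ and $\tilde d$ take values in $[0,\Delta]$, where
$\Delta=f(d_{\max})$. For a codebook $\cC\subseteq\cXh^n$, put
\begin{equation}\label{eq:mu}
\mu(\cC)=\E\Bigl[\min_{c\in\cC}\tilde d^n(\bz^n,c)\Bigr],\quad
\rho(\cC)=f^{-1}(\mu(\cC)).
\end{equation}
The \emph{nearest-neighbor code} of $\cC$ is the $(n,|\cC|)$-code
that outputs a minimizing $c$, with ties broken by a fixed order.

The next lemma is the main step of the proof.

\begin{lemma}[Distortion of a codebook]\label{lem:codebook}
Under {\bf (A1)}--{\bf (A3)}, there are numbers $\delta_n\to0$,
depending only on $f$ and $d_{\max}$, with the following property.
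For every code of length $n$ with codebook $\cC$, there is a random
variable $\mathbf v$ with $\E|\mathbf v|\le\delta_n$ such that
\begin{equation}\label{eq:key}
d_f^n(\bx^n,\bxh^n)\ge\rho(\cC)+\mathbf v.
\end{equation}
For the nearest-neighbor code, \eqref{eq:key} holds with equality.
\end{lemma}
\begin{IEEEproof}
Write $\mu=\mu(\cC)$ and
\[
\mathbf t=\bar d^n(\bx^n,\bxh^n),\ \
\mathbf s=\tilde d^n(\bz^n,\bxh^n),\ \
\mathbf m=\min_{c\in\cC}\tilde d^n(\bz^n,c).
\]
Given $\bz^n$, the output $\bxh^n$ is fixed and the $\bx_i$ are
independent with laws $p(\cdot|\bz_i)$. So $\mathbf t$ is
conditionally an average of $n$ independent terms in $[0,\Delta]$,
and its conditional mean is $\mathbf s$. Hence
$\E[(\mathbf t-\mathbf s)^2]\le\Delta^2/n$.

Changing one letter of $z^n$ moves each $\tilde d^n(z^n,c)$, and thus
their minimum, by at most $\Delta/n$. Lemma~\ref{lem:var} gives
$\E[(\mathbf m-\mu)^2]\le\Delta^2/n$.

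Therefore $\mathbf w=(\mathbf t-\mathbf s)+(\mathbf m-\mu)$ satisfies
$\E|\mathbf w|\le2\Delta/\sqrt n$. Since $\bxh^n\in\cC$, we have
$\mathbf s\ge\mathbf m$, and so
\begin{equation}\label{eq:linear}
\mathbf t=\mu+\mathbf w+(\mathbf s-\mathbf m)\ge\mu+\mathbf w,
\end{equation}
with equality for the nearest-neighbor code.

It remains to apply $f^{-1}$. Let $\phi$ equal $f^{-1}$ on
$[0,\Delta]$, $0$ to the left of this interval, and $d_{\max}$ to its
right. Then $\phi$ is nondecreasing and uniformly continuous; call
its modulus of continuity $\omega$. Applying $\phi$ to
\eqref{eq:linear} gives \eqref{eq:key} and its equality case, with
$\mathbf v=\phi(\mu+\mathbf w)-\phi(\mu)$. By Markov's inequality,
\begin{align*}
\E|\mathbf v|
&\le\omega(n^{-1/4})+d_{\max}\Prob\bigl[|\mathbf w|>n^{-1/4}\bigr]\\
&\le\omega(n^{-1/4})+2d_{\max}\Delta n^{-1/4}.
\end{align*}
We take the last expression as $\delta_n$.
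\end{IEEEproof}

We can now prove the theorem of Stavrou, Shkel and Kountouris.

\begin{theorem}[$f$-separable iRDF]\label{thm:main}
Under {\bf (A1)}--{\bf (A3)}, for every continuous, strictly
increasing $f$ and every $D\ge0$,
\begin{equation}\label{eq:eight}
\begin{aligned}
&\cI_{f,d}(D)=\cI_{\bar d}(f(D))
=\cR_{f,\hat d}(D)=\cR_{\tilde d}(f(D))\\
{}={}&\cIh_{f,d}(D)=\cIh_{\bar d}(f(D))
=\cRh_{f,\hat d}(D)=\cRh_{\tilde d}(f(D)).
\end{aligned}
\end{equation}
The common value, which may be infinite, is
\begin{equation}\label{eq:formula}
\inf_{q(\xh|z)\colon\E[\tilde d(\bz,\bxh)]\le f(D)}I(\bz;\bxh).
\end{equation}
\end{theorem}
\begin{IEEEproof}
We show that each part of Definition~\ref{def:ach} is equivalent to
the existence of codebooks $\cC_n\subseteq\cXh^n$ with
\begin{equation}\label{eq:star}
\limsup_n\frac{\log|\cC_n|}{n}\le R,\quad
\limsup_n\mu(\cC_n)\le f(D).
\end{equation}
As $f$ is continuous and strictly increasing, the second condition is
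the same as $\limsup_n\rho(\cC_n)\le D$.

If \eqref{eq:star} holds, use the nearest-neighbor codes. Their
distortion equals $\rho(\cC_n)+\mathbf v_n$, where $\mathbf v_n\to0$
in mean and hence in probability. So $(R,D)$ is achievable in both
senses.

If $(R,D)$ is achievable, taking expectations in \eqref{eq:key} gives
$\rho(\cC_n)\le\E[d_f^n(\bx^n,\bxh^n)]+\delta_n$ for the codebooks of
the achieving codes. This proves \eqref{eq:star}.

If $(R,D)$ is excess distortion achievable, take the sequence of
codes for $\gamma=1/k$. Whenever $\rho(\cC_n)>D+2/k$, inequality
\eqref{eq:key} gives
\[
\Prob[d_f^n(\bx^n,\bxh^n)\le D+1/k]
\le\Prob[|\mathbf v_n|>1/k]\le k\delta_n.
\]
The left side tends to one, so this happens for only finitely many
$n$. Choose $N_1<N_2<\cdots$ so that the $k$th sequence has
$\rho(\cC_n)\le D+2/k$ and $\frac1n\log|\cC_n|\le R+1/k$ for all
$n\ge N_k$. Using the $k$th sequence for $N_k\le n<N_{k+1}$ gives
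\eqref{eq:star}.

Now apply this equivalence to the following four problems. Each has
observation $\bz$ and satisfies {\bf (A1)}--{\bf (A3)}.
\begin{center}
\begin{tabular}{ccccc}
\toprule
Source & Distortion & Function & Level & RDFs\\
\midrule
$\bx$ & $d$ & $f$ & $D$ & $\cI_{f,d},\ \cIh_{f,d}$\\
$\bx$ & $\bar d$ & identity & $f(D)$
 & $\cI_{\bar d},\ \cIh_{\bar d}$\\
$\bz$ & $\hat d$ & $f$ & $D$
 & $\cR_{f,\hat d},\ \cRh_{f,\hat d}$\\
$\bz$ & $\tilde d$ & identity & $f(D)$
 & $\cR_{\tilde d},\ \cRh_{\tilde d}$\\
\bottomrule
\end{tabular}
\end{center}
In every row, the rule \eqref{eq:dtilde} produces the same
$\tilde d$, and the function maps the level to $f(D)$. So
\eqref{eq:star} is the same condition in all four rows, which proves
\eqref{eq:eight}. Finally, \eqref{eq:shannon} with $\tau=f(D)$ gives
\eqref{eq:formula}.
\end{IEEEproof}

\begin{remark}[On Assumption (A3)]
The proof of \eqref{eq:eight} never uses the sizes of the alphabets.
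It applies as written to standard Borel alphabets, with a bounded
measurable $d$, measurable encoders, and an integral in
\eqref{eq:dtilde}. We used {\bf (A3)} only to invoke
\eqref{eq:shannon}.
\end{remark}

Lemma~\ref{lem:codebook} has two further consequences. The second is
the strong converse, which served as an input in \cite{ssk}.

\begin{corollary}[Finite blocklength and strong converse]
\label{cor:consequences}
Assume {\bf (A1)}--{\bf (A3)}.\\
{\bf (1)} For all $n$ and $M$, the minimum of
$\E[d_f^n(\bx^n,\bxh^n)]$ over $(n,M)$-codes is within $\delta_n$ of
$f^{-1}(\min_{|\cC|\le M}\mu(\cC))$.\\
{\bf (2)} If $R<\cI_{f,d}(D)$, every sequence of codes of rate at
most $R$ satisfies $\Prob[d_f^n(\bx^n,\bxh^n)\le D]\to0$.
\end{corollary}
\begin{IEEEproof}
For {\bf (1)}, take expectations in \eqref{eq:key} and in its
equality case. For {\bf (2)}, suppose that
$\limsup\mu(\cC_n)\le f(D)$ along some subsequence. The converse in
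the Appendix, applied to the nearest-neighbor codes along it, shows
that $R$ is at least \eqref{eq:formula}, a contradiction. Hence
$\rho(\cC_n)\ge D+\gamma$ for some $\gamma>0$ and all large $n$. By
\eqref{eq:key}, the probability is then at most $\delta_n/\gamma$.
\end{IEEEproof}

\section{Examples}\label{sec:examples}

The first example applies the argument to a source treated in
\cite{ssk}. The second shows why the proof changes the encoder.

\begin{example}[Binary symmetric observation]\label{ex:bsc}
Let $\bx$ be a fair bit, observed through a binary symmetric channel
with crossover probability $\beta<1/2$. Let $\cXh=\{0,1\}$ and let
$d$ be the Hamming distortion.
\end{example}
With $f(0)=0$, we have
$\tilde d(z,\xh)=f(1)\bigl(\beta+(1-2\beta)d(z,\xh)\bigr)$. Thus the
nearest-neighbor code minimizes Hamming distance, and the same
codebooks of a given size minimize $\rho$ for every $f$ and $\beta$.
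Let $h_b$ be the binary entropy function. From the Hamming RDF
$\log2-h_b(\cdot)$ of a fair bit, we recover \cite[Theorem~2]{ssk}:
\[
\cI_{f,d}(D)
=\log2-h_b\Bigl(\frac{f(D)/f(1)-\beta}{1-2\beta}\Bigr)
\]
for $\beta\le f(D)/f(1)\le1/2$.

\begin{example}[A fluctuating encoder]
In Example~\ref{ex:bsc}, take $\beta=0$, $f(u)=u^2$ and
$\cC=\{0,1\}^n$. Let the code output $z^n$ if $z_1=0$, and the
complement of $z^n$ otherwise.
\end{example}
Both $d_f^n$ and $\bar d^n$ then equal $0$ or $1$, each with
probability $1/2$. At $D=1/2$ and every $n$, this code satisfies
$\E[d_f^n]\le D$ but has $\E[\bar d^n]=1/2>f(D)$. So the two criteria
are not equivalent code by code, even asymptotically.
Lemma~\ref{lem:codebook} shows that they are asymptotically
equivalent codebook by codebook.

\appendix[The Classical Theorem]

For completeness, we recall the standard proof of \eqref{eq:shannon}
(cf.\ \cite[Chapter~10]{cover}), in a form that covers every
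$\tau\ge0$. For a test channel $q$, write $I(q)=I(\bz;\bxh)$ and
$L(q)=\E[\tilde d(\bz,\bxh)]$. Both are continuous on the compact set
of channels.

\emph{Converse.} Given codes achieving $(R,\tau)$, let
$q_n(\xh|z)=\frac1n\sum_i\Prob[\bxh_i=\xh\mid\bz_i=z]$. The $n$th
code has average distortion $L(q_n)$. By independence of the $\bz_i$
and convexity of $I(\cdot)$,
\[
\log M_n\ge I(\bz^n;\bxh^n)\ge\sum_{i=1}^nI(\bz_i;\bxh_i)\ge nI(q_n).
\]
Any limit point $q$ of $(q_n)$ thus has $I(q)\le R$ and
$L(q)\le\tau$. The same argument works along any subsequence of
blocklengths.

\emph{Achievability.} Fix $q$ with $L(q)\le\tau$, let $r$ be its
output law, and put $\eta=n^{-1/4}$. Let $A(z^n)$ be the set of
$c\in\cXh^n$ with
\[
\tilde d^n(z^n,c)\le\tau+\eta,\quad
q^n(c|z^n)\le e^{n(I(q)+\eta)}r^n(c),
\]
where $q^n$ and $r^n$ are product laws. Put
$\alpha(z^n)=q^n(A(z^n)|z^n)$. Chebyshev's inequality, applied to the
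i.i.d.\ sums of $\tilde d$ and of $\log(q/r)$, gives
$\E[\alpha(\bz^n)]\to1$. Also,
$r^n(A(z^n))\ge e^{-n(I(q)+\eta)}\alpha(z^n)$. Draw
$\lceil e^{n(I(q)+2\eta)}\rceil$ codewords independently from $r^n$.
They all miss $A(z^n)$ with probability at most
\[
\exp\bigl(-e^{n\eta}\alpha(z^n)\bigr)
\le1-\alpha(z^n)+\exp(-e^{n\eta}),
\]
where the inequality is convexity in $\alpha\in[0,1]$. The mean of
the right side tends to zero, and $\tilde d$ is bounded. So some
codebooks of at most this size have $\mu(\cC_n)\le\tau+o(1)$, and
their nearest-neighbor codes achieve $(I(q),\tau)$.

\end{document}
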